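# $\ell_1$-Regularized Neighborhood Selection on Ising Forests with Unequal Couplings: A Sharp Threshold for Convex Losses and an Exponential Gap Between Linear and Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the loss function affects $\ell_1$-regularized recovery of a signed neighborhood in a zero-field Ising model. The graph is a forest with $N$ spins and maximum degree $d$, and its edge correlations have magnitude in $[a,b]$. For fixed $0<a<b<1$ and $\log\log N\ll d\le N^{o(1)}$, the worst-case sample complexity of the best differentiable convex loss is
$$(2+o(1))\,\frac{(b-a)^2}{a^2(1-b^2)}\,d\log N .$$
It is attained by misspecified linear regression with a data-driven regularization parameter. In the same regime, every nonincreasing loss in this class needs $e^{(1-o(1))dD}$ samples, where $D$ is the Kullback–Leibler divergence of a spin of mean $a$ from a spin of mean $b$. Logistic regression and interaction screening attain this exponent. Both lower bounds hold even if the loss and the regularization are chosen after seeing the data. Finally, each differentiable strictly convex loss that is not nonincreasing fails on some five-spin model, even with post-thresholding. Hence no fixed differentiable strictly convex loss is both consistent on all graphs and subexponential in $d$ on forests.

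## 1 Introduction

Ising model selection is the problem of recovering the interaction graph of an Ising model from $M$ independent samples. A standard approach regresses each spin on all the others with an $\ell_1$ penalty. Logistic regression ($\ell_1$-LogR) [2] and interaction screening (IS) [3] use losses matched to the model, and with post-thresholding they are consistent on every graph [4, 5]. Their guarantees are exponential in the degree, as is unavoidable on general graphs [6].

Meng, Obuchi and Kabashima [1] analyzed this class of $M$-estimators by the replica method, concentrating on linear regression ($\ell_1$-LinR). They considered paramagnetic random regular graphs with uniform coupling strength $K_0$. They predicted that $\ell_1$-LinR, although misspecified, needs the same order of samples as $\ell_1$-LogR. At the best regularization their prediction is
$$M\simeq\frac{2\log N}{\tanh^2K_0},\tag{1}$$
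which does not involve the degree.

This raises three questions. Can another loss do better than the quadratic one? Does independence of the degree survive unequal couplings? Do linear and logistic regression remain comparable? We answer them on forests, where the tree structure assumed in [1] is exact.

### 1.1 Contributions

Our results concern signed neighborhood recovery at zero external field. On forests, $a$ and $b$ denote lower and upper bounds on the magnitudes of the edge correlations.

First, we find the limit of the whole class of differentiable convex losses. In the growing-degree regime (R) of Section 3.2, the worst-case threshold on forests is
$$M^*=\frac{2\log N}{a^2}\left(1+d\,\frac{(b-a)^2}{1-b^2}\right).\tag{2}$$
Above $M^*$, $\ell_1$-LinR succeeds. Below it, there is a forest on which all such losses fail simultaneously, at all regularization parameters. For $a=b$ of order $d^{-1/2}$, formula (2) is exactly (1). For fixed $a<b$, it shows that a factor $d$ cannot be avoided.

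Second, for fixed $a<b$, every nonincreasing loss needs exponentially many samples in $d$ on some forest. We determine the exponent when $\log\log N=o(d)$, and show that $\ell_1$-LogR and IS attain it. In contrast, $\ell_1$-LinR recovers the entire forest from $O(d\log N)$ samples, for all $d$ and $N$.

Third, for differentiable strictly convex losses, the exponential cost is forced by consistency. A loss that works with post-thresholding on all five-spin models must be nonincreasing.

### 1.2 Related works

The closest rigorous work is the sequel [7] to [1]. It proves that $\ell_1$-LinR recovers tree-like graphs from $O(d^3\log N)$ samples under dependency, incoherence and minimum-signal conditions. On forests with fixed $a<b$, we reduce $d^3$ to the optimal $d$. Earlier, Loh and Wainwright [8] showed that the inverse covariance matrix of a binary tree model is supported on the tree, and used this to analyze nodewise linear regression. For Gaussian designs, Wainwright [9] found the sharp Lasso threshold in the linear model, and Neykov, Liu and Cai [10] obtained the optimal order for a class of single-index models.

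Bento and Montanari [11] showed that $\ell_1$-LogR without thresholding can be inconsistent on graphs with loops. Our exponential bound holds without loops and allows thresholding. The statistical efficiency of pseudolikelihood is related to functional inequalities in [12], and the difficulty of estimating hub neighborhoods motivates [13]. Trees can be learned by the Chow–Liu algorithm from $O(\log N)$ samples at any degree [14]. Our lower bounds are therefore limits of the estimator class of [1], rather than information-theoretic limits.

The proofs use several known ideas: the primal-dual witness [9], the square-root Lasso [15], the geometry of random sign polytopes [16, 17], and the principle that importance sampling needs a sample size exponential in a Kullback–Leibler divergence [18]. The five-spin model adapts the example in [11] of two hubs with common neighbors.

## 2 Background and Problem Setup

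### 2.1 Ising model

The zero-field Ising model on $s=(s_0,\dots,s_{N-1})\in\{\pm1\}^N$ is
$$P(s)\propto\exp\Big\{\sum_{i<j}J^*_{ij}s_is_j\Big\}.$$
For $0<a\le b<1$, let $\mathcal F(N,d,a,b)$ be the set of such models whose graph is a forest of maximum degree at most $d$, with $a\le|\tanh J^*_{ij}|\le b$ on every edge. Define
$$\chi^2=\frac{(b-a)^2}{1-b^2},\qquad \Gamma=\frac{1+d\chi^2}{a^2},\qquad M^*=2\Gamma\log N,$$
$$D(u\|v)=\frac{1+u}2\log\frac{1+u}{1+v}+\frac{1-u}2\log\frac{1-u}{1-v},\qquad D=D(a\|b).$$
Thus $\chi^2$ and $D$ are the chi-square and Kullback–Leibler divergences of a spin of mean $a$ from a spin of mean $b$.

### 2.2 Neighborhood-based $\ell_1$-regularized $M$-estimators

We estimate the neighborhood $\Psi$ of spin $0$. Put $J_j^*=J^*_{0j}$ and $y_j=s_0s_j$. The samples give an $M\times(N-1)$ matrix $Y$ with rows $y^\mu$ and columns $Y_j$.

A **loss** is a differentiable convex function $\ell:\mathbb R\to\mathbb R$. It is **monotone** if $\ell'\le0$. For $\lambda>0$, the estimator is
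$$\hat J\in\arg\min_J\Big[\frac1M\sum_{\mu=1}^M\ell(\langle J,y^\mu\rangle)+\lambda\|J\|_1\Big].\tag{3}$$
We call $\langle J,y^\mu\rangle$ the margin of sample $\mu$. The losses $\log(1+e^{-2h})$ of $\ell_1$-LogR and $e^{-h}$ of IS are monotone. The loss $\frac12(h-1)^2$ of $\ell_1$-LinR is not.

**Definition 1.** An estimate $\hat J$ *succeeds* if $\operatorname{sign}\hat J_j=\operatorname{sign}J_j^*$ for all $j$. It *succeeds after thresholding* if $(\hat J_j1\{|\hat J_j|>\tau\})_j$ succeeds for some $\tau\ge0$.

Our lower bounds apply to every minimizer of (3). To tune $\ell_1$-LinR, we use the square-root rule [15]: for $x>0$, minimize
$$\Phi(J)=\|\mathbf 1-YJ\|_2+x\|J\|_1.\tag{4}$$
A minimizer with nonzero residual solves (3) with the quadratic loss and $\lambda=x\|\mathbf 1-Y\hat J\|_2/M$.

## 3 Sample Complexity Analysis

### 3.1 Problem formulation

On a forest, the edge products $s_is_j$ are independent with means $\tanh J^*_{ij}$. Flipping spins makes all couplings positive and commutes with the estimators, so we assume positivity. The variables $(y_j)_{j\in\Psi}$ are then independent, with means $t_j\in[a,b]$.

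Define the normalized residual $r_\mu=-\ell'(\langle\hat J,y^\mu\rangle)/(\lambda M)$. The optimality conditions for (3) are
$$\langle r,Y_j\rangle=\operatorname{sign}\hat J_j\ \ \text{if }\hat J_j\ne0,\qquad|\langle r,Y_j\rangle|\le1\ \ \text{otherwise}.\tag{5}$$
By convexity, $r_\mu$ is a nonincreasing function of the margin. For a monotone loss, also $r\ge0$. The lower bounds on forests use nothing else about $\ell$ or $\lambda$.

The hard instance is the **two-level star** $\mathcal S_\delta$. Spin $0$ has $n_w=\lceil\delta d\rceil$ weak neighbors with $t_j=a$, and $n_s=d-n_w$ strong neighbors with $t_j=b$. All remaining spins are isolated.

Let $W$ and $A$ be the averages of $y_j$ over the weak and the strong neighbors, respectively. We use the same letters for their vectors of $M$ sample values. Success, with or without thresholding, implies
$$\langle r,W\rangle=\langle r,A\rangle=1.\tag{6}$$

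### 3.2 High-dimensional asymptotic results

In the first theorem, $d,a,b$ may depend on $N\to\infty$, subject to
$$\log d=o(\log N),\qquad\log\log N=o(d),\qquad\sup_N b<1,\qquad\Gamma=\Theta(d).\tag{R}$$
The last two conditions hold for fixed $a<b$. They also hold when $a\le b$ are both of order $d^{-1/2}$, which is the scale of the paramagnetic condition in [1]. We write "w.h.p." for "with probability tending to one".

**Theorem 1 (all convex losses).** *Assume (R) and fix $\varepsilon\in(0,1)$.*

*(i) If $M\ge(1+\varepsilon)M^*$ and $x^2=(2+\varepsilon)\log N$, then w.h.p. the minimizer of (4) is unique, solves $\ell_1$-LinR, and succeeds. This holds uniformly over $\mathcal F(N,d,a,b)$.*

*(ii) If $M\le(1-\varepsilon)M^*$, then on $\mathcal S_{\varepsilon/3}$, w.h.p. there is no loss and no $\lambda>0$ for which (3) succeeds.*

The proofs are in Appendices B and C. The tuning in (i) requires no knowledge of $d$, $a$ or $b$.

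**Theorem 2 (monotone losses).** *Fix $0<a<b<1$ and $\varepsilon\in(0,1)$. Let $d\to\infty$, with $N>d$.*

*(i) If $M\le e^{(1-\varepsilon)dD}$, then on $\mathcal S_{\varepsilon/2}$, w.h.p. there is no monotone loss and no $\lambda>0$ for which (3) succeeds. If $\log N=o(d)$, the same is true of success after thresholding.*

*(ii) If $M\ge e^{(1+\varepsilon)dD}$ and $\log\log N=o(d)$, then $\ell_1$-LogR and IS each succeed w.h.p., uniformly over $\mathcal F(N,d,a,b)$. Here $\lambda$ is deterministic and may depend on the couplings at spin $0$.*

The proofs are in Appendices D and E.

### 3.3 Non-asymptotic results

The separation also holds at finite sizes, without the restrictions in (R).

**Theorem 3.** *Consider any model in $\mathcal F(N,d,a,b)$.*

*(i) There is $C_b$, depending only on $b$, with the following property. If $M\ge C_b(\Gamma+d)\log N$, then (4) with $x=\sqrt{6\log N}/(1-b)$ succeeds at all $N$ spins simultaneously with probability at least $1-5/N$.*

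*(ii) Suppose spin $0$ has $n_w\ge1$ neighbors with $t_j=a$ and $n_s\ge1$ neighbors with $t_j=b>a$. The probability that some monotone loss and some $\lambda>0$ succeed after thresholding is at most*
$$M\exp\Big\{-\frac{(b-a)^2n_sn_w}{2(n_s+n_w)}\Big\}.$$

Part (i) is proved in Appendix B. For (ii), equation (6) and $r\ge0$ force $W_\mu\ge A_\mu$ for at least one sample. Hoeffding's inequality and a union bound give the estimate.

For example, fix $a<b$ and take a star with $n_s=n_w=d/2$ and $d\asymp\log^2N$. Then $\ell_1$-LinR needs $O(\log^3N)$ samples at the hub. Both $\ell_1$-LogR and IS need $N^{\Omega(\log N)}$, however they are tuned or thresholded.

## 4 Discussions

We first give an informal explanation of the two thresholds. View $r/\langle r,\mathbf1\rangle$ as a reweighting of the samples. By (5), all neighbors must have the same reweighted mean. Convexity favors samples of small margin, so the mean of a weak neighbor cannot rise appreciably above $a$. The mean of every strong neighbor must therefore fall from $b$ to about $a$ or below.

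Signed weights can achieve this with an affine function of $y$, whose second moment is $1+d\chi^2$. Keeping $N$ irrelevant spins below the level $a$ then costs (2). Nonnegative weights require samples in which the strong neighbors actually average about $a$, and such samples have probability about $e^{-dD}$. The quadratic loss gains by penalizing large margins, which gives those samples negative weight.

The same penalty causes failure on graphs with loops.

**Theorem 4.** *Let $\ell$ be a strictly convex loss that is not monotone. There is a zero-field Ising model on five spins for which, w.h.p. as $M\to\infty$, no $\lambda>0$ makes (3) succeed after thresholding.*

The proof is in Appendix F. Combining it with Theorem 2 gives the following.

**Corollary.** *Let $\ell$ be a fixed strictly convex loss. Suppose that on every zero-field five-spin model, (3) with some tuning succeeds after thresholding w.h.p. as $M\to\infty$. Then $\ell$ is monotone and obeys the exponential lower bounds of Theorems 2(i) and 3(ii).*

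The scope of these results is limited in two ways. The lower bounds concern the regression at a given spin, as in [1], and do not cover procedures that infer a hub's edges from the regressions at its neighbors. Also, (2) is proved on forests of growing degree. We do not claim it for random regular graphs of fixed degree.

## 5 Conclusion

For signed neighborhood recovery on forests in regime (R), no differentiable convex loss improves on the worst-case sample complexity of the quadratic loss, even by a constant factor. For fixed $a<b$, that complexity is linear in the degree, while the complexity of $\ell_1$-LogR and IS is exponential. Among fixed strictly convex losses, avoiding the exponential cost requires giving up consistency on some graph with loops.

## Appendix A. Preliminaries

Besides the Hoeffding and Chernoff bounds, we use the following standard facts. For (F1)–(F3), see [19].

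**(F1) Harris's inequality.** Under a product measure, an increasing and a decreasing function have nonpositive covariance.

**(F2) Sauer's bound.** Closed halfspaces cut out at most $(n+1)^{k+1}$ subsets of any $n$ points in $\mathbb R^k$.

**(F3) Symmetrization and the finite-class bound.** Suppose a class of functions $f$ with $|f|\le|g|$ takes at most $\Pi$ value vectors on any $M$ points. Then, for i.i.d. samples,
$$\mathbb E\sup_f\sum_\mu\big(f(y^\mu)-\mathbb Ef\big)\le2\sqrt{2M\,\mathbb Eg^2\,\log\Pi}.$$

**(F4)** [20, Theorem 5.39]. If an $M\times n$ matrix $X$ has independent isotropic sub-Gaussian rows, then $s_{\min}(X)\ge\sqrt M-C\sqrt n-t$ with probability at least $1-2e^{-ct^2}$. The constants depend only on the sub-Gaussian norm.

**(F5)** [21]. For independent centered $X_\mu$ and $1\le p\le2$, we have $\mathbb E|\sum_\mu X_\mu|^p\le2\sum_\mu\mathbb E|X_\mu|^p$.

**(F6) Change of measure.** Suppose $Q(H)\ge p$, and under $Q$ the variable $\log(dQ/dP)$ has mean at most $m$ and variance at most $v$. Chebyshev's inequality gives $P(H)\ge\frac p2\exp(-m-\sqrt{2v/p})$.

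**(F7) Level sets.** On a finite set of values of $h$, a nonnegative nonincreasing function $\psi$ can be written as $\sum_ic_i1\{h\le\tau_i\}$. Here the $\tau_i$ range over those values, $c_i\ge0$, and $\sum_ic_i=\max\psi$.

Now let $k\ne0$ be a non-neighbor of $0$ in a forest. If the path from $0$ to $k$ passes through $j\in\Psi$, then $y_k=y_j\xi_k$. The sign $\xi_k$ is independent of $y_\Psi$ and has mean $\rho_k\in[0,b^{\operatorname{dist}(0,k)-1}]$. If there is no path, $y_k$ is a uniform sign independent of $y_\Psi$, and we put $\rho_k=0$.

**Lemma 1.** *Let $r\ne0$ be a function of $Y_\Psi$ with $|\langle r,Y_j\rangle|\le1$ for all $j\in\Psi$. For every non-neighbor $k$,*
$$\mathbb P\big(|\langle r,Y_k\rangle|\ge1\mid Y_\Psi\big)\le2\exp\Big\{-\frac{(1-\rho_k)^2}{2\|r\|_2^2}\Big\}.$$

*Proof.* Given $Y_\Psi$, the inner product is a sum of independent terms with ranges of length $2|r_\mu|$. Its mean has magnitude at most $\rho_k$. Apply Hoeffding's inequality. ∎

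## Appendix B. Upper bounds for the quadratic loss

Let $X$ have columns $\mathbf1$ and $(Y_j-t_j\mathbf1)/\sqrt{1-t_j^2}$ for $j\in\Psi$. Its rows are independent and isotropic, with sub-Gaussian norm bounded in terms of $b$.

**Lemma 2.** *For $x,\eta>0$, put $B=(1+\eta)\sqrt\Gamma+\eta\sqrt{d/(1-b^2)}$. The minimizer of (4) is unique, has nonzero residual and succeeds, except with probability at most*
$$\mathbb P\big(s_{\min}(X)<xB\big)+|\Psi|e^{-\eta^2x^2/2}+2\sum_{k\notin\Psi\cup\{0\}}e^{-(1-\rho_k)^2x^2/2}.\tag{7}$$

*Proof.* Let $\mathcal E=\{s_{\min}(X)\ge xB\}$ and $\kappa=a/(1+\eta)$.

*A lower bound on the objective.* For $J\ge0$ supported on $\Psi$, we have $\mathbf1-YJ=X\beta$, where
$$\beta=\Big(1-\langle t,J\rangle,\ \big(-J_j\sqrt{1-t_j^2}\big)_{j\in\Psi}\Big).$$
The Cauchy–Schwarz and triangle inequalities give
$$\begin{aligned}1&=(1-\langle t,J\rangle)+\sum_j(t_j-\kappa)J_j+\kappa\|J\|_1\\&\le\|\beta\|_2\sqrt{1+\frac{d(b-\kappa)^2}{1-b^2}}+\kappa\|J\|_1\ \le\ \kappa\big(B\|\beta\|_2+\|J\|_1\big).\end{aligned}$$
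Hence $\Phi(J)\ge x/\kappa$ on $\mathcal E$.

*Restricted problems.* Let $S\subseteq\Psi$, and suppose $\mathbf1$ and $(Y_j)_{j\in S}$ are linearly independent, as they are on $\mathcal E$. Then $\Phi$ is strictly convex on the orthant $\{J\ge0:\operatorname{supp}J\subseteq S\}$. Let $J^S$ be its minimizer there, and set
$$r^S=\frac{\mathbf1-YJ^S}{x\|\mathbf1-YJ^S\|_2}.$$
If the columns are dependent, set $r^S=0$. In either case $r^S$ depends only on $Y_S$, and $\|r^S\|_2\le1/x$.

On $\mathcal E$, optimality gives $\langle r^S,Y_j\rangle\le1$ for $j\in S$, with equality when $J_j^S>0$. Therefore
$$\langle r^S,\mathbf1\rangle=\langle r^S,\mathbf 1-YJ^S\rangle+\|J^S\|_1=\Phi(J^S)/x\ge1/\kappa.$$

*No false negatives.* Suppose $\mathcal E$ holds and $J_j^\Psi=0$ for some $j\in\Psi$. Then $r^\Psi=r^{\Psi\setminus j}$, so
$$\langle r^{\Psi\setminus j},Y_j-t_j\mathbf1\rangle\le1-a/\kappa=-\eta.$$
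The column $Y_j$ is independent of $r^{\Psi\setminus j}$. By Hoeffding's inequality, the displayed event has probability at most $e^{-\eta^2x^2/2}$.

*No false positives.* If $\mathcal E$ holds and $J^\Psi_j>0$ for all $j\in\Psi$, Lemma 1 applies to $r=r^\Psi$. Outside the events counted in (7), we thus have $\langle r,Y_j\rangle=1$ on $\Psi$ and $|\langle r,Y_k\rangle|<1$ elsewhere. For every $J$,
$$\frac{\Phi(J)}x\ge\langle r,\mathbf1\rangle+\sum_k\big(|J_k|-\langle r,Y_k\rangle J_k\big)\ge\frac{\Phi(J^\Psi)}x.$$
Equality requires $J\ge0$ with support in $\Psi$. So $J^\Psi$ is the unique global minimizer. ∎

**Proof of Theorem 1(i).** Since $M/d\to\infty$, (F4) gives $s_{\min}(X)\ge(1-o(1))\sqrt M$ w.h.p. By (R), $B\le(1+O(\eta))\sqrt\Gamma$. Also $M\ge\frac{2+2\varepsilon}{2+\varepsilon}x^2\Gamma$. Thus the first term of (7) tends to zero for a small fixed $\eta$. So does the second, because $d=N^{o(1)}$.

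Choose a fixed $k_0$ with $(1-b^{k_0})^2(1+\varepsilon/2)\ge1+\varepsilon/4$. There are $N^{o(1)}$ non-neighbors within distance $k_0$ of spin $0$, and each contributes at most $2N^{-(1-b)^2}$ to the third term. Every other non-neighbor contributes at most $2N^{-1-\varepsilon/4}$. ∎

**Proof of Theorem 3(i).** Take $\eta=1$. For $C_b$ large enough, (F4) bounds the first term of (7) by $2N^{-2}$. The other two terms are at most $N^{-2}$ and $2N^{-2}$. Sum over the $N$ spins. ∎

## Appendix C. Lower bound for all convex losses

We prove Theorem 1(ii). Put $L=\log N$ and $\delta=\gamma=\varepsilon/3$, and work on $\mathcal S_\delta$. By (R),
$$M^*=\Theta(dL),\qquad\log M^*=o(L),\qquad\log M^*=o(d).$$
All random error terms below are independent of the choice of $(\ell,\lambda)$, so the conclusions hold for all choices simultaneously.

### C.1 The constraint from isolated spins

The next lemma follows the halfspace method of [16].

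**Lemma 3.** *W.h.p., every $r$ with $|\langle r,Y_k\rangle|\le1$ for all isolated $k$ satisfies*
$$\langle r,v\rangle\le\max\Big\{\frac{\|v\|_\infty}\gamma,\ \frac{\|v\|_2}{\sqrt{2(1-\gamma)L}}\Big\}\qquad\text{for all }v\in\mathbb R^M.\tag{8}$$

*Proof.* Let $P$ be uniform on $\{\pm1\}^M$. The isolated spins supply at least $N/2$ independent columns with law $P$. By (F2), halfspaces cut out at most $\exp(N^{o(1)})$ subsets of this cube. A union bound shows that w.h.p. every such subset of measure at least $N^{-1+\gamma/3}$ contains one of these columns.

By homogeneity, it suffices to show $\langle r,v\rangle\le1$ when $r\neq0$, $\|v\|_\infty\le\gamma$ and $\|v\|_2^2\le2(1-\gamma)L$. Let $Q$ be the product law on the cube with mean $v$, and let $H=\{z:\langle r,z\rangle\ge\langle r,v\rangle\}$.

Under $Q$, the variable $Z=\langle r,z-v\rangle$ is centered. Each nonzero summand has kurtosis $(1+3v_\mu^2)/(1-v_\mu^2)\le3$, so $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb EZ_+=\frac12\mathbb E|Z|\ge\sqrt{\mathbb EZ^2/12}$. By Cauchy–Schwarz, $Q(H)\ge1/12$.

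Under $Q$, the log likelihood ratio $\sum_\mu\log(1+v_\mu z_\mu)$ has mean
$$\sum_\mu D(v_\mu\|0)\le\tfrac12(1+\gamma^2)\|v\|_2^2\le(1-\gamma/2)L,$$
and variance $\sum_\mu(1-v_\mu^2)\operatorname{artanh}^2v_\mu\le2L$. By (F6), $P(H)\ge N^{-1+\gamma/3}$ for large $N$. Hence $H$ contains an isolated column $Y_k$, and $\langle r,v\rangle\le\langle r,Y_k\rangle\le1$. ∎

### C.2 The constraint from convexity

**Lemma 4.** *W.h.p., the residual of every successful estimate satisfies $a\langle r,\mathbf1\rangle\ge1-o(1)$.*

*Proof.* Put $g=W-a\mathbf1$. By (6), it suffices to show $\langle r,g\rangle\le o(1)$. The entries of $g$ are independent, centered and sub-Gaussian with variance proxy $1/n_w$. Thus
$$\|g\|_\infty=O_P\Big(\sqrt{\tfrac{\log M^*}d}\Big)=o_P(1),\qquad\sum_\mu g_\mu^4=O_P\Big(\frac{M^*}{d^2}\Big),\qquad|\langle g,\mathbf1\rangle|=O_P(\sqrt{M^*}).$$
Define
$$U=\sup_{J,\tau}\sum_\mu g_\mu1\{\langle J,y^\mu\rangle\le\tau\}\ \ge0,$$
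where $J\ge0$ is supported on $\Psi$ and $\tau\in\mathbb R$. By (F1), each sum has nonpositive expectation. By (F2) and (F3),
$$\mathbb EU\le2\sqrt{2(M/n_w)(d+1)\log(M+1)}=O\big(\sqrt{M^*\log M^*}\big).$$

Set $\Lambda=(L/\log M^*)^{1/4}\to\infty$ and $\theta=\Lambda/\sqrt{M^*L}$. Let $r'$ be $r$ clipped to $[-\theta,\theta]$. Applying (F7) to $r'+\theta\mathbf1$ gives
$$\langle r',g\rangle\le2\theta U+\theta|\langle g,\mathbf1\rangle|=O_P(1/\Lambda).$$

It remains to treat $T=\{\mu:|r_\mu|>\theta\}$. Taking $v=\operatorname{sign}(r)1_T$ in (8) gives $\theta|T|\le\max\{1/\gamma,\sqrt{|T|/L}\}$. Since $M^*/L\to\infty$, this implies $|T|\le M^*/\Lambda$ for large $N$.

Now take $v_\mu=\operatorname{sign}(r_\mu)|g_\mu|1_T(\mu)$ in (8). By Cauchy–Schwarz,
$$\langle r-r',g\rangle\le\sum_{\mu\in T}|r_\mu g_\mu|\le\max\Big\{\frac{\|g\|_\infty}\gamma,\ \frac{\big(|T|\sum_\mu g_\mu^4\big)^{1/4}}{\sqrt L}\Big\}.$$
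The first term is $o_P(1)$. The second is $O_P(\Lambda^{-1/4})$, because $M^*=O(dL)$. ∎

### C.3 Proof of Theorem 1(ii)

Define
$$\omega=\frac{n_s(b-a)}{1-b^2},\qquad V=1+\omega(b-a)=1+n_s\chi^2,\qquad f=\mathbf1-\omega(A-b\mathbf1).$$
We have
$$(1-\delta-o(1))\Gamma\le V/a^2\le\Gamma.\tag{9}$$
Moreover, $2\omega a\le da^2/(1-b^2)+d\chi^2=O(a^2\Gamma)$ by (R). Hence $1+\omega b=V+\omega a=O(V)$.

Suppose some estimate succeeds. By (6) and Lemma 4,
$$\langle r,f\rangle=(1+\omega b)\langle r,\mathbf1\rangle-\omega\ge(1-o(1))V/a.\tag{10}$$

The entries of $f$ are independent, with $\mathbb Ef_\mu^2=V$ and sub-Gaussian norm $O(\sqrt V)$. Since $V/a^2=\Theta(d)$ and $M\le(1-\varepsilon)M^*$,
$$\|f\|_\infty=O_P\big(\sqrt{V\log M^*}\big)=o_P(V/a),\qquad\|f\|_2^2\le(1-\varepsilon+o_P(1))M^*V.$$
Take $v=f$ in (8) and compare with (10). This gives
$$\frac V{a^2}\le\frac{1-\varepsilon+o(1)}{1-\gamma}\,\Gamma.$$
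Since $(1-\varepsilon/3)^2>1-\varepsilon$, this contradicts (9). ∎

## Appendix D. Lower bound for monotone losses

We prove Theorem 2(i). Put $\delta=\varepsilon/2$ and $I(z)=D(z\|b)$. The function $I$ is convex and strictly decreasing on $[-1,b]$.

We have $\limsup(\log M)/n_s<I(a)$. Passing to subsequences, we may assume $(\log M)/n_s\to I(q)$ for some $q\in(a,b]$. If $q=b$, then $M=e^{o(d)}$ and Theorem 3(ii) applies. So assume $q<b$, and put $\Delta=q-a$.

Choose $\zeta\in(0,b-q)$ with $I(q)-I(q+\zeta)<\delta\Delta^2/16$. Put $R=4/\zeta$, and choose $\eta\in(0,\zeta/2)$ with $(2R+1)\eta<\Delta/2$.

**A test function.** Let $\Omega=\Psi$ in the case without thresholding, and $\Omega=\{1,\dots,N-1\}$ in the case with thresholding. In both cases $|\Omega|=e^{o(d)}$. Call $u\in\mathbb R^\Omega$ admissible if $\|u\|_1=1$ and $u_j\ge0$ on $\Psi$. For such $u$, define
$$h=\langle u,y\rangle,\qquad F=A-W+R(A-h).$$
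We show that w.h.p., for every admissible $u$ and every $\tau$ such that some $h_\mu\le\tau$,
$$\sum_{\mu:\,h_\mu\le\tau}F_\mu>0.\tag{11}$$

This proves the theorem. Indeed, a successful estimate gives the admissible vector $u=\hat J/\|\hat J\|_1$. By (5), $\langle r,h\rangle=1$, so (6) gives $\langle r,F\rangle=0$. But $r$ is a nonzero, nonnegative and nonincreasing function of $h$. Thus (F7) and (11) give $\langle r,F\rangle>0$, a contradiction.

**Low levels: $\tau<q+\eta$.** For $z\le b$, we have $\mathbb P(A\le z)\le e^{-n_sI(z)}$. Also $\mathbb P(W\ge a+\Delta/2)\le e^{-n_w\Delta^2/8}$, and $A,W$ are independent. By the choice of $\zeta$ and a union bound, w.h.p. every sample satisfies
$$A_\mu\ge q-\eta,\qquad\text{and}\qquad A_\mu\le q+\zeta\ \Longrightarrow\ W_\mu\le a+\Delta/2.$$
Consider a sample with $h_\mu<q+\eta$. If $A_\mu\le q+\zeta$, then $F_\mu\ge\Delta/2-(2R+1)\eta>0$. Otherwise $F_\mu\ge-1+R(\zeta-\eta)>0$. This proves (11) for low levels.

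**High levels: $\tau\ge q+\eta$.** Let $P$ be the law of $y_\Omega$. Put $H=\{h\le\tau\}$ and $\tau'=\min(\tau,b)\ge q+\eta$. Let $Q$ be obtained from $P$ by changing the mean of each strong coordinate to $\tau'-\eta/2$, which exceeds $a$.

Admissibility gives $\mathbb E_Qh\le\tau'-\eta/2$. Markov's inequality for $1+h\ge0$ then gives $Q(H)\ge\eta/4$. By (F6), uniformly in $u$ and $\tau$,
$$P(H)\ge\exp\{-n_sI(\tau'-\eta/2)-O(\sqrt d)\}.$$
Consequently, for a constant $c>0$ and large $d$,
$$MP(H)\ge e^{cd},\qquad P(A\le\tau'-\eta\mid H)\le e^{-cd}.$$
In particular, $\mathbb E[A\mid H]\ge\tau'-\eta-o(1)$.

Applying (F1) conditionally on the coordinates outside $\Psi$ gives $\mathbb E[W\mid H]\le a$. Also $\mathbb E[h\mid H]\le\min(\tau,\mathbb Eh)\le\tau'$. Therefore
$$\mathbb E[F\mid H]\ge\Delta-R\eta-o(1)>\Delta/2.\tag{12}$$

It remains to pass to sample averages. A given $H$ contains at least $e^{cd}/2$ samples, except with probability at most $\exp(-e^{cd}/8)$. Given their number, these samples are i.i.d. from $P(\cdot\mid H)$. Every coordinate average over them is then within $1/d$ of its mean, except with probability at most $2|\Omega|\exp(-e^{cd}/(4d^2))$.

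By (F2), there are only $\exp(e^{o(d)})$ distinct sets $H\subseteq\{\pm1\}^\Omega$. So these estimates hold w.h.p. for all of them. Since $F$ is linear in $y$, with coefficients of $\ell_1$ norm at most $2+2R$, inequality (12) implies (11). ∎

## Appendix E. Upper bounds for the IS and logistic losses

We prove Theorem 2(ii). Constants may depend on $a,b,\varepsilon$, and $c>0$ may change from line to line.

### E.1 A sufficient condition

On $\mathbb R^\Psi$, define
$$G(J)=\frac1{\lambda M}\sum_\mu\ell(\langle J,y^\mu_\Psi\rangle)+\sum_jJ_j.$$
We will choose $\lambda$ and a point $J^\circ$ whose entries are bounded below by a positive constant. Writing $r^\circ$ for the normalized residual at $J^\circ$, we will check that w.h.p., for some $\sigma>0$,
$$\nabla^2G(J^\circ)\succeq\sigma\,\mathrm{Id},\qquad\|\nabla G(J^\circ)\|_2=o(\sigma/d),\qquad\|r^\circ\|_2^2\le e^{-cd}.\tag{13}$$

These conditions suffice. On the Euclidean ball of radius $1/d$ around $J^\circ$, margins change by at most $1$. For either loss, $\ell'$ and $\ell''$ therefore change by a factor of at most $e^2$. Hence $G$ exceeds $G(J^\circ)$ on the boundary of the ball and has its minimizer inside.

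This minimizer is positive. Its residual satisfies $\langle r,Y_j\rangle=1$ on $\Psi$ and $\|r\|_2^2\le e^{4-cd}$. By Lemma 1, the remaining conditions in (5) hold strictly, except with probability at most $2N\exp(-ce^{cd})=o(1)$.

Finally, $\ell$ is strictly convex, so any minimizer of (3) has the same margins and the same residual. It therefore vanishes off $\Psi$. By (13), $Y_\Psi$ has full column rank, so the minimizer is unique.

### E.2 IS loss

For $\kappa\in(0,a)$, put
$$K_j=J_j^*-\operatorname{artanh}\kappa,\qquad Z=\mathbb Ee^{-\langle K,y_\Psi\rangle},\qquad w=e^{-\langle K,y_\Psi\rangle}/Z.$$
Then $w=\prod_jw_j$ is the density, relative to the law of $y_\Psi$, of the product law $Q$ with all means equal to $\kappa$.

As $\nu\downarrow0$, we have $\nu^{-1}\log\mathbb Ew_j^{1+\nu}\to D(\kappa\|t_j)\le D(\kappa\|b)$, uniformly in $t_j\in[a,b]$. Fix $\kappa$ close to $a$ and $\nu\in(0,1)$ small, so that
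$$M^{-\nu}\,\mathbb Ew^{1+\nu}\le e^{-\nu\varepsilon Dd/2}.$$
Write $w^\mu=w(y^\mu_\Psi)$. By (F5) and Markov's inequality, for any prescribed $O(d^2)$ functions $f$ with $|f|\le1$, w.h.p.
$$\Big|\frac1M\sum_\mu w^\mu f(y^\mu_\Psi)-\mathbb E_Qf\Big|\le e^{-cd}.\tag{14}$$
Markov's inequality also gives, w.h.p.,
$$\sum_\mu(w^\mu/M)^2\le\Big(\sum_\mu(w^\mu/M)^{1+\nu}\Big)^{2/(1+\nu)}\le e^{-cd}.\tag{15}$$

Take $J^\circ=K$ and $\lambda=\kappa Z$. Then
$$r^\circ_\mu=\frac{w^\mu}{\kappa M},\qquad\nabla G(J^\circ)=\mathbf1-\sum_\mu r^\circ_\mu y_\Psi^\mu,\qquad\nabla^2G(J^\circ)=\sum_\mu r^\circ_\mu y_\Psi^\mu(y_\Psi^\mu)^{\mathsf T}.$$
Since $\mathbb E_Qy_\Psi=\kappa\mathbf1$ and $\mathbb E_Qy_\Psi y_\Psi^{\mathsf T}\succeq(1-\kappa^2)\mathrm{Id}$, the bounds (14) and (15) give (13) with $\sigma=(1-\kappa^2)/2$.

### E.3 Logistic loss

Put $\pi(h)=1/(1+e^{-2h})$, so that $-\ell'(h)=2e^{-2h}\pi(h)$ and $\ell''(h)=4e^{-2h}\pi(h)^2$.

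If $|\Psi|>\sqrt d$, take $J^\circ=K/2$ and $\lambda=2\kappa Z$. In the formulas of E.2, the residual weights are multiplied by $\pi$ and the Hessian weights by $2\pi^2$, both evaluated at the margin. Under $Q$, the margin exceeds $c|\Psi|$ except with probability $e^{-c|\Psi|}$, by Hoeffding's inequality. Hence $\mathbb E_Q(1-\pi)\le2e^{-c\sqrt d}$, and (14) and (15) again give (13).

If $|\Psi|\le\sqrt d$, take $J^\circ=J^*_\Psi$ and $\lambda=e^{-d^{2/3}}$. At $J^\circ$, the expected loss has zero gradient and Hessian at least $e^{-O(\sqrt d)}\mathrm{Id}$. Since $\ell'$ and $\ell''$ are bounded, the empirical gradient and Hessian are w.h.p. entrywise within $e^{-cd}$ of their means. Thus we may take $\sigma=e^{-O(\sqrt d)}/\lambda$, while
$$\|\nabla G(J^\circ)\|_2=O(\sqrt d),\qquad\|r^\circ\|_2^2\le\frac4{\lambda^2M}.$$
This gives (13). ∎

## Appendix F. The five-spin model

We prove Theorem 4. For $K>0$, let
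$$P(s)\propto\frac{\exp\{K(s_0+s_4)(s_1+s_2+s_3)\}}{\cosh^2\big(K(s_1+s_2+s_3)\big)}.$$
The logarithm of the denominator is an even function of three spins, so it is a constant plus a combination of their pair products. Thus $P$ is a zero-field Ising model with $\Psi=\{1,2,3\}$.

The spins $s_1,s_2,s_3$ are independent and uniform. As $K\to\infty$, both $s_0$ and $s_4$ equal their majority with probability tending to one. The law of $y$ therefore tends to the uniform law $P_\infty$ on four vectors: $z^0=(1,1,1,1)$ and the vectors $z^i$, $i=1,2,3$, obtained from $z^0$ by flipping coordinate $i$.

We claim that no empirical law sufficiently close to $P_\infty$ admits success after thresholding. The theorem then follows by fixing a large $K$ and applying the law of large numbers.

Suppose instead that empirical laws $P_n\to P_\infty$ admit successful pairs $(\lambda_n,J^n)$. Then $J_i^n>|J_4^n|$ for $i=1,2,3$. Since $\mathbb E_{P_n}y_i\to1/2$ for these $i$, the mean margin is eventually positive.

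Comparison with $J=0$ gives $\mathbb E_{P_n}\ell(\langle J^n,y\rangle)<\ell(0)$. By convexity, this forces $\ell'(0)<0$. Since $\ell$ is strictly convex and not monotone, it is coercive and has a unique minimizer $h^*>0$.

The vectors $z^0,\dots,z^3$ span $\mathbb R^4$, so the same comparison shows that $J^n$ is bounded. By (5), so is $\lambda_n$. Pass to a limit $(\lambda,J)$, with $\lambda\ge0$ and $J_i\ge|J_4|$ for $i=1,2,3$.

Put $\varphi_i=-\ell'(\langle J,z^i\rangle)$ and $S=\sum_{i=0}^3\varphi_i$. The optimality conditions become
$$S-2\varphi_i=4\lambda\quad(i=1,2,3),\qquad S\le4\lambda.$$
Hence $\varphi_1=\varphi_2=\varphi_3\le0$ and $4\lambda=\varphi_0+\varphi_1$. The vector $z^0$ has the largest margin, so $\varphi_0\le\varphi_1$. Since $\lambda\ge0$, all four $\varphi_i$ vanish, and all four margins equal $h^*$.

Subtracting margins gives $J_1=J_2=J_3=0$, and therefore $J_4=0$. Then $h^*=0$, a contradiction. ∎
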